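# No Computable Cap on the Penalty Parameter of the Bilinear Difference-of-Convex Method for Linear Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jara-Moroni, Pang and Wächter solve linear programs with complementarity constraints (LPCCs) by applying the difference-of-convex algorithm (DCA) to a penalized problem. They raise the penalty parameter whenever progress stalls, up to a fixed cap. We show that for their bilinear penalty no computable cap is large enough. Fix any of their three decompositions of this penalty and any rational parameter values with complementarity tolerance at most 1/2, and run the method in exact arithmetic, with warm starts and without a cap. We construct LPCCs, differing only in their right-hand sides, on which the method terminates if and only if a counter machine halts on the encoded input. This holds for every starting point that satisfies the linear constraints, so termination is undecidable. The instances are feasible and bounded, and one value of the parameter makes the penalty exact for all of them. For the piecewise linear penalty on a polytope, with deterministic tie-breaking, an explicit cap suffices.

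## 1 Introduction

This paper asks how large the penalty parameter can become when the difference-of-convex (DC) approach is applied to a linear program with complementarity constraints (LPCC),

$$\begin{array}{ll}\underset{x,y,w}{\text{minimize}} & c^Tx+d^Ty\\ \text{subject to} & Ax+By\ge f,\quad Mx+Ny+q=w\\ \text{and} & 0\le y\perp w\ge 0,\end{array}\tag{1}$$

with rational data and $y,w\in\mathbb R^n$. Jara-Moroni, Pang and Wächter [12] move the complementarity condition into the objective with a weight $\rho$, using either the piecewise linear penalty $\sum_i\min(y_i,w_i)$ or the bilinear penalty $y^Tw$. They run the DCA until it stalls, multiply $\rho$ by a constant if the iterate is not yet complementary, and give up when $\rho$ reaches a cap $\bar\rho$.

They prove that a strongly stationary point of (1) is stationary for the bilinear formulation for all large $\rho$ [12, Proposition 8]. They also observe that reaching the cap does not reliably indicate local infeasibility [12, Section 6]. One would therefore like a cap, computed from the data, beyond which further increases are known to be useless. We show that the piecewise linear penalty has such a cap and that the bilinear penalty does not. For the latter, termination of the uncapped method in exact arithmetic is undecidable, even for a fixed $n$.

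The negative results closest to ours are of a weaker kind. For a fixed $\rho$, the bilinear formulation is an indefinite quadratic program. When such a program has a solution, the proximal DCA converges R-linearly [6]. Tight polynomial bounds on the time the DCA needs to reach approximate stationarity appear in [1, 10], and gradient descent can need exponential time to pass a chain of saddle points [7]. Computing a KKT point of a quadratic program is CLS-complete [8]. Finding a local minimizer is NP-hard for quadratic programs [2] and for bilevel linear programs [16]. Predicting the output of the simplex method with Dantzig's rule is PSPACE-complete [9]. All of these statements are compatible with a computable bound on the running time. Convergence theory for penalized complementarity constraints distinguishes between bounded and unbounded sequences of penalty parameters [13], and finite thresholds for piecewise linear penalties are used in [11]. We know of no earlier proof that boundedness of the penalty parameter can be undecidable for a method of this type.

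The proof borrows two ideas. The first is the simulation of machines by piecewise linear maps [5, 17]. The second is that products of orthogonal projections can realize rather general linear maps [15]; relatedly, the cycles of projections onto three or more convex sets have no variational characterization [4]. The difficulty here is that the DCA is a descent method over one fixed polyhedron. Our main step is to show that the transient following each increase of $\rho$ can be made to perform a prescribed sequence of projections. Each increase then executes one instruction of the machine.

The paper is arranged as follows. Section 2 specifies the method, and Section 3 states the results for the two penalties. Section 4 shows how to compute with projections. Section 5 builds the LPCCs, and Section 6 follows the DCA on them.

## 2 The Penalized Difference-of-Convex Method

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the Euclidean projection onto $K$, and $\mathbf 1$ for a vector of ones. Let $\Omega$ be the set of triples $z=(x,y,w)$ that satisfy all constraints of (1) except $y\perp w$. Define

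$$\theta_\rho(z)\triangleq c^Tx+d^Ty+\rho\,y^Tw,\qquad V_\perp(z)\triangleq\max_i\min(y_i,w_i).$$

With $u\triangleq(y-w)/2$ and $v\triangleq(y+w)/2$, we have $y^Tw=\|v\|^2-\|u\|^2$. Any rational $\alpha\ge1$ and $\beta\ge0$ give the DC decomposition

$$y^Tw=\big[(\alpha-1)\|u\|^2+(\beta+1)\|v\|^2\big]-\big[\alpha\|u\|^2+\beta\|v\|^2\big].$$

The corresponding DCA step from a point $z'$ solves

$$\underset{z\in\Omega}{\text{minimize}}\ \ \theta_\rho(z)+\rho\big[\alpha\|u-u'\|^2+\beta\|v-v'\|^2\big].\tag{2}$$

The decomposition BL2 of [12] is the case $(\alpha,\beta)=(1,0)$, and BL1 is the case $\alpha=\beta=\gamma>1$. Our instances have $M=I$, $N=0$ and $q=0$, so that $x=w$. On such instances the third decomposition, B-w, coincides with BL1.

**Definition 1.** Fix rational numbers $\rho_0>0$, $\pi>1$, $\varepsilon_{\rm tol}>0$ and $\varepsilon_\perp\in[0,\frac12]$, and let $\rho_j\triangleq\rho_0\pi^j$. The *uncapped method* starts at a point of $\Omega$ and performs rounds $j=0,1,2,\dots$ as follows.

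- Round $j$ takes DCA steps with $\rho=\rho_j$, each solved exactly. It ends after the first step that lowers $\theta_\rho$ by at most $\varepsilon_{\rm tol}$.
- If $V_\perp\le\varepsilon_\perp$ at the last iterate of the round, the method *terminates*. Otherwise round $j+1$ starts from that iterate. □

This is Algorithm 3 of [12] with warm starts and $\bar\rho=\infty$. The experiments in [12] use $\rho_0=1$, $\pi=10$ and $\varepsilon_{\rm tol}=\varepsilon_\perp=10^{-8}$. If $\Omega$ is bounded, every round is finite, because $\theta_\rho$ is bounded below.

The rounds may also be carried out by the accelerated DCA of [12, Algorithm 2]. That variant starts with no fixed variables. When a step makes a component of $y$ or $w$ zero, the component is fixed at zero in the next subproblem. Until this first happens, its steps are given by (2).

## 3 Bounds on the Penalty Parameter

### 3.1 The piecewise linear penalty

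For comparison, consider Definition 1 with $\phi^{\rm PL}(y,w)\triangleq\sum_i\min(y_i,w_i)$ in place of $y^Tw$. A step of the basic DCA solves a linear program over $\Omega$ in which each minimum is replaced by $y_i$, $w_i$ or $(y_i+w_i)/2$; see [12, Section 4.1.2].

**Proposition 2.** Let $\Omega$ be a nonempty polytope, and let $L$ be the encoding length of the data and the parameters. Suppose that the linearization is a function of the current iterate, and that the solver returns a vertex determined by the optimal face. If the uncapped method with the penalty $\phi^{\rm PL}$ terminates, then it does so with $\rho\le2^{{\rm poly}(L)}\pi^{3^n}$.

*Proof.* Consider the numbers

$$c^T(x-x')+d^T(y-y')+\rho\,[\psi(z)-\psi(z')]-\varepsilon,$$

where $z,z'$ are vertices of $\Omega$, $\psi$ is $\phi^{\rm PL}$ or one of its $3^n$ linearizations, and $\varepsilon\in\{0,\varepsilon_{\rm tol}\}$. Each is an affine function of $\rho$ with coefficients of polynomial encoding length. Hence their signs are constant for $\rho\ge\hat\rho$, for some $\hat\rho\le2^{{\rm poly}(L)}$.

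In the rounds $j\ge1$ with $\rho_j\ge\hat\rho$, neither the steps nor the stopping test depend on $\rho$. The last iterate of such a round is therefore a fixed function of its first iterate. This function takes at most $3^n$ values, one for each linearization. So every point at which such a round ever ends already occurs as the end of one of the first $3^n$ of them. □

### 3.2 The bilinear penalty

A *two-counter machine* has states $1,\dots,S$ and two counters holding nonnegative integers. State $S>1$ is the halting state. Every other state carries an instruction of one of two kinds.

- An *increment* adds one to a specified counter and moves to a specified state.
- A *test* moves to one specified state if a specified counter is zero. Otherwise it subtracts one from that counter and moves to a second specified state.

On input $\ell\in\{0,1,2,\dots\}$, the machine starts in state 1 with counters $(\ell,0)$. By a theorem of Minsky [14, Chapter 14], there is a two-counter machine whose set of halting inputs is undecidable. We fix such a machine $\mathcal M$.

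**Theorem 3.** There is an absolute constant $n$ with the following property. Let $\alpha,\beta,\rho_0,\pi,\varepsilon_{\rm tol},\varepsilon_\perp$ be as in Section 2. Then there are a number $\rho^*$ and a computable family of problems ${\rm LPCC}(\ell)$, $\ell=0,1,2,\dots$, with $n$ complementarity constraints and differing only in the vector $f$, such that the following statements hold.

(a) The set $\Omega$ is bounded and contains $(\mathbf 1,\mathbf 1,\mathbf 1)$. The LPCC has exactly one feasible point $z^*$. This point is strictly complementary, and it is the unique minimizer of $\theta_\rho$ on $\Omega$ for every $\rho\ge\rho^*$.

(b) Suppose that $\mathcal M$ halts on input $\ell$ after $T$ instructions. Then, from every starting point in $\Omega$, the uncapped method terminates, and it does so with $\rho\ge\rho_0\pi^T$.

(c) Suppose that $\mathcal M$ does not halt on input $\ell$. Then, from every starting point in $\Omega$, the uncapped method runs forever, $\rho\to\infty$, and $V_\perp>\frac12$ after every step.

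Statements (b) and (c) also hold for the accelerated DCA.

The theorem covers both starting points used in [12], namely $y=w=\mathbf 1$ and the solution of the LP relaxation. Its proof occupies Sections 4–6.

To state the consequence for caps, define an *abort rule* to be an algorithm that examines the data and the run so far after each step, and decides whether to give up. A computable cap on $\rho$ and a computable iteration limit are both abort rules.

**Corollary 4.** Consider the uncapped method on the problems ${\rm LPCC}(\ell)$, started at $(\mathbf 1,\mathbf 1,\mathbf 1)$.

(a) It is undecidable whether the method terminates, or equivalently whether $\rho$ stays bounded.

(b) An abort rule that stops every nonterminating run also stops infinitely many runs that would have terminated. In particular, no computable function of the data bounds the final value of $\rho$, or the number of steps, on all terminating runs.

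*Proof.* Part (a) follows from Theorem 3 and the choice of $\mathcal M$.

For (b), note that each step solves a rational convex quadratic program whose solution is unique (see Section 6). The run can therefore be simulated exactly. Suppose a rule stops all nonterminating runs and only finitely many others. Simulating until termination or abortion would then decide whether $\mathcal M$ halts, for all but finitely many inputs. This is impossible. □

## 4 Computation by Projections

### 4.1 One instruction as four projections

We encode a configuration of $\mathcal M$ by the vector $X=(\chi,m_1,m_2)\in\mathbb R^{S+2}$. Here $\chi$ is the unit vector of the current state and $m_1,m_2$ are the counters.

**Lemma 5.** There are rational polyhedral cones $K_1,\dots,K_4$, in a space whose dimension $n_\zeta$ depends only on $\mathcal M$, with the following property. Let $X$ be a nonhalting configuration with successor $X^+$. Let $\zeta^0$ be a positive multiple of $(X,0,0)$, and let $\zeta^k\triangleq\Pi_{K_k}(\zeta^{k-1})$ for $k=1,\dots,4$. Then:

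(a) $\zeta^4$ is a positive multiple of $(X^+,0,0)$, and $\|\zeta^4\|\le\|\zeta^0\|/\pi$.

(b) The coordinate $\zeta^k_S$ is zero for $k\le2$. For $k=3,4$ it is positive if $X^+$ is a halting configuration, and zero otherwise.

*Proof.* For a test state $i$ acting on counter $m_j$, let $o_i\triangleq\max(\chi_i-m_j,0)$. This number is 1 if the machine is in state $i$ and that counter is zero, and it is 0 otherwise. The transitions of $\mathcal M$ thus have the following indicators: $\chi_i$ for an increment, $o_i$ for the zero branch of a test, and $\chi_i-o_i$ for the other branch.

The next state vector and the changes of the counters are linear in these indicators. Since $X\ge0$, there are integer matrices $W_1\in\mathbb Z^{n_2\times n_1}$ and $W_2\in\mathbb Z^{n_1\times n_2}$, where $n_1=S+2$, such that

$$(W_1X)_+=(X,o)\qquad\text{and}\qquad X^+=W_2(W_1X)_+ .$$

Choose a rational $h>0$ with $h\|W_i\|\le1/\pi$ for $i=1,2$. The matrix $I-h^2W_i^TW_i$ is rational and positive definite. It has a rational $LDL^T$ factorization, and every positive rational number is a sum of four rational squares. Hence it equals $G_i^TG_i$ for a rational matrix $G_i$ with $n_3\triangleq4\max(n_1,n_2)$ rows. In $\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^{n_3}$, define

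$$\begin{aligned}K_1&\triangleq\{(Y,\,hW_1Y,\,G_1Y)\mid Y\in\mathbb R^{n_1}\},& K_2&\triangleq\{0\}\times\mathbb R^{n_2}_+\times\{0\},\\ K_3&\triangleq\{(hW_2Y,\,Y,\,G_2Y)\mid Y\in\mathbb R^{n_2}\},& K_4&\triangleq\mathbb R^{n_1}\times\{0\}\times\{0\}.\end{aligned}$$

By homogeneity we may take $\zeta^0=(X,0,0)$. Its squared distance to the point of $K_1$ with parameter $Y$ is $\|Y-X\|^2+\|Y\|^2$, so the projection has $Y=X/2$. It follows that $\zeta^2=(0,\frac h2(W_1X)_+,0)$.

In the same way, $\zeta^3$ has parameter $Y=\frac h4(W_1X)_+$, so its first block is $\frac{h^2}4X^+$. Thus $\zeta^4=(\frac{h^2}4X^+,0,0)$. Since $h^2\|X^+\|\le\|X\|/\pi^2$, both statements follow. □

### 4.2 Constraints that become active at prescribed steps

We shall use variables whose equilibrium value is proportional to $1/\rho$. Just after an increase of $\rho$, such a variable is too large by the factor $\pi$, and it then relaxes to its new equilibrium. The next lemma describes this transient in units in which the equilibrium is 1. It provides, for each $i\le 4$, a half-space whose boundary is met at step $i$ only.

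Fix a rational $\mu\in(0,1)$ with $\mu^3>\beta/(\beta+1)$, and let $\Gamma\triangleq{\rm diag}(\mu,\mu^2,\mu^3)$.

**Lemma 6.** There are rational vectors $g_1,\dots,g_4\in\mathbb R^3$, numbers $\delta_0,\delta_1>0$ and an integer $P\ge4$ such that $g_i^T\mathbf 1\ge\delta_0$ and the following holds for each $i$. Let $\mathcal H_i\triangleq\{a\mid g_i^Ta\ge0\}$. Suppose that $\|a^0-\pi\mathbf 1\|\le\delta_1$, and let

$$\hat a^k\triangleq\mathbf 1+\Gamma(a^{k-1}-\mathbf 1),\qquad a^k\triangleq\Pi_{\mathcal H_i}(\hat a^k),\qquad k\ge1.\tag{3}$$

Then:

(a) $g_i^T\hat a^k\le-\delta_0$ for $k=i$, and $g_i^T\hat a^k\ge\delta_0$ for all other $k\ge1$.

(b) $\|a^k-\mathbf 1\|\le2\pi\mu^k$ for all $k\ge0$, and $\|\pi a^k-\pi\mathbf 1\|\le\delta_1$ for all $k\ge P$.

*Proof.* Without the projection, the sequence starting at $\pi\mathbf 1$ would be

$$\bar a^k\triangleq\mathbf 1+(\pi-1)(\mu^k,\mu^{2k},\mu^{3k}).$$

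Consider the polynomial

$$Q_i(t)\triangleq(t-\mu^i)^2\left(1-t+\frac{\pi\mu^{2i}}{(1-\mu^i)^2}\,t\right)=Q_{i0}+Q_{i1}t+Q_{i2}t^2+Q_{i3}t^3 .$$

It is positive on $[0,1]$ except at $t=\mu^i$, and $Q_i(1)=\pi Q_i(0)$. Since $Q_i(\mu^k)\to Q_i(0)>0$, there is a rational $\delta_0>0$ with $Q_i(\mu^k)\ge(6\pi+2)\delta_0$ for all $i$ and all $k\ne i$. Put

$$g_i\triangleq\frac{(Q_{i1},Q_{i2},Q_{i3})}{\pi-1}-\delta_0\mathbf 1 .$$

The identity $Q_i(1)=\pi Q_i(0)$ gives $g_i^T\bar a^k=Q_i(\mu^k)-\delta_0\mathbf 1^T\bar a^k$. Because $3\le\mathbf 1^T\bar a^k\le3\pi$, we obtain

$$-3\pi\delta_0\le g_i^T\bar a^i\le-3\delta_0,\qquad g_i^T\bar a^k\ge(3\pi+2)\delta_0\quad(k\ne i).\tag{4}$$

Letting $k\to\infty$ shows that $g_i^T\mathbf 1\ge\delta_0$.

Choose $\delta_1\in(0,1]$ with $\delta_1\|g_i\|\le\delta_0$ for all $i$, and let $e_k\triangleq\|a^k-\bar a^k\|$. We have $\|\hat a^k-\bar a^k\|\le e_{k-1}$. Since projections are nonexpansive,

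$$e_k\le e_{k-1}+{\rm dist}(\bar a^k,\mathcal H_i).$$

By (4), the distance is zero for $k\ne i$ and at most $3\pi\delta_0/\|g_i\|$ for $k=i$. Hence $|g_i^T(\hat a^k-\bar a^k)|$ is at most $\delta_0$ for $k\le i$, and at most $(3\pi+1)\delta_0$ for $k>i$. Together with (4), this proves (a).

The map (3) is a contraction with factor $\mu$ and fixed point $\mathbf 1$. Moreover, $\|a^0-\mathbf 1\|\le\sqrt3(\pi-1)+1\le2\pi$. This proves (b) for any $P\ge4$ with $2\pi^2\mu^P\le\delta_1$. □

### 4.3 Four projections from a single cone

Write $K_i=\{\zeta\mid H_i\zeta\le0\}$ with rational matrices $H_i$. For $a=(a_1,\dots,a_4)\in(\mathbb R^3)^4$, define the polyhedral cone

$$\mathcal C\triangleq\big\{(a,\zeta)\ \big|\ g_i^Ta_i\ge0\ \text{ and }\ H_i\zeta\le(g_i^Ta_i)\mathbf 1,\quad i=1,\dots,4\big\}.$$

When $g_i^Ta_i=0$, the $i$th group of constraints forces $\zeta\in K_i$. When $g_i^Ta_i>0$, it places no restriction on small $\zeta$.

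**Proposition 7.** There is a rational $\delta_2\in(0,1]$ such that $(\mathbf 1,\zeta)\in\mathcal C$ whenever $\|\zeta\|\le\delta_2$, and such that the following holds. Let $\|a_i^0-\pi\mathbf 1\|\le\delta_1$ for all $i$, let $\|\zeta^0\|\le\delta_2$, and let

$$(a^k,\zeta^k)\triangleq\Pi_{\mathcal C}(\hat a^k,\zeta^{k-1}),\qquad\text{where }\hat a_i^k\triangleq\mathbf 1+\Gamma(a_i^{k-1}-\mathbf 1).\tag{5}$$

Then each sequence $(a_i^k)_k$ obeys (3). Moreover, $\zeta^k=\Pi_{K_k}(\zeta^{k-1})$ for $k=1,\dots,4$, and $\zeta^k=\zeta^4$ for $k>4$.

*Proof.* For any $\zeta$ and $i$ we can write

$$\zeta-\Pi_{K_i}(\zeta)=H_i^T\lambda,\qquad\lambda\ge0,\qquad\lambda^TH_i\Pi_{K_i}(\zeta)=0.$$

By Carathéodory's theorem, $\lambda$ may be taken to be supported on linearly independent rows of $H_i$. There are finitely many such sets of rows, and $\|\zeta-\Pi_{K_i}(\zeta)\|\le\|\zeta\|$. Hence $\mathbf 1^T\lambda\le C\|\zeta\|$ for a constant $C$. Choose $\delta_2$ so small that, for all $i$,

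$$C\delta_2\le\delta_0/\|g_i\|^2\qquad\text{and}\qquad\|H_i\zeta\|_\infty\le\delta_0\ \text{ whenever }\|\zeta\|\le\delta_2 .$$

The first assertion now follows from $g_i^T\mathbf 1\ge\delta_0$.

We prove the rest by induction on $k$. Projection onto a cone does not increase the norm, so $\|\zeta^{k-1}\|\le\delta_2$. If $k>4$, Lemma 6(a) gives $g_i^T\hat a^k_i\ge\delta_0$ for all $i$. The point $(\hat a^k,\zeta^{k-1})$ then lies in $\mathcal C$ and is its own projection.

Let $k\le4$. The claimed projection has $\zeta=\Pi_{K_k}(\zeta^{k-1})$, $a_i=\hat a_i^k$ for $i\ne k$, and

$$a_k=\hat a_k^k+\lambda_0g_k,\qquad\text{where }\lambda_0\triangleq-\frac{g_k^T\hat a_k^k}{\|g_k\|^2}\ge\frac{\delta_0}{\|g_k\|^2}.$$

It satisfies the constraints with $i\ne k$, because $g_i^Ta_i\ge\delta_0$. It satisfies those with $i=k$, because $g_k^Ta_k=0$ and $H_k\zeta\le0$.

Let $\lambda$ be the multiplier above for $\zeta^{k-1}$ and $K_k$. Assign $\lambda$ to the constraints $H_k\zeta\le(g_k^Ta_k)\mathbf 1$, assign $\lambda_0-\mathbf 1^T\lambda\ge0$ to the constraint $g_k^Ta_k\ge0$, and assign zero to all other constraints. These multipliers satisfy the KKT conditions of the projection in (5). □

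## 5 Construction of the LPCCs

### 5.1 Coordinates for the bilinear penalty

The next lemma gives coordinates in which both the penalty and the proximal term of (2) are diagonal. The vector $\xi$ will carry the computation. The scalar $\sigma$ will load the input, and the scalar $\omega$ will lead to the solution once the machine halts.

**Lemma 8.** Let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_p)$ have rational entries in $(\beta/(\beta+1),1]$, and let $\delta>0$ be rational. Put $n\triangleq8p+3$ and $\kappa\triangleq\alpha n+(\alpha+\beta)/2$, so that $\kappa>n$. There is an injective rational affine map $(\xi,\omega,\sigma)\mapsto(y,w)$ from $\mathbb R^{p+2}$ to $\mathbb R^{2n}$ such that

$$y^Tw=n(1-\omega^2)+\xi^T(I-\Lambda)\xi+2\delta\sigma+\delta^2\sigma^2,\tag{6}$$

$$\alpha\|u-u'\|^2+\beta\|v-v'\|^2=(\xi-\xi')^T\Lambda(\xi-\xi')+\kappa(\omega-\omega')^2+\beta\delta^2(\sigma-\sigma')^2,\tag{7}$$

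and, whenever $\omega,\sigma\ge0$,

$$y\ge(1-2\|\xi\|_\infty)\mathbf 1,\qquad w\ge(1-\omega-2\|\xi\|_\infty)\mathbf 1.\tag{8}$$

Moreover, $y=w=\mathbf 1$ at $(0,0,0)$, and $w=0$ at $(0,1,0)$.

*Proof.* Split the first $8p$ coordinates of $\mathbb R^n$ into $p$ blocks of eight. Choose rational vectors $U_i,V_i$ that are supported on block $i$, have coordinate sum zero, and satisfy

$$\|U_i\|^2=\frac{(\beta+1)\lambda_i-\beta}{\alpha+\beta},\qquad\|V_i\|^2=\frac{\alpha-(\alpha-1)\lambda_i}{\alpha+\beta}.$$

Both numbers lie in $(0,1]$. By the four-square theorem, such vectors exist in the form $(Y,-Y)$ with $Y\in\mathbb Q^4$. Direct calculation gives

$$\|V_i\|^2-\|U_i\|^2=1-\lambda_i,\qquad\alpha\|U_i\|^2+\beta\|V_i\|^2=\lambda_i .$$

Let $\mathbf e_j$ be the $j$th unit vector, put $V_0\triangleq(\mathbf e_{n-2}-\mathbf e_{n-1})/2$, and define

$$u\triangleq\omega(\mathbf 1+V_0)+\sum_{i=1}^p\xi_iU_i,\qquad v\triangleq\mathbf 1+\omega V_0+\delta\sigma\mathbf e_n+\sum_{i=1}^p\xi_iV_i .$$

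The vectors $\mathbf 1+V_0,U_1,\dots,U_p$ are mutually orthogonal, and so are $V_0,\mathbf e_n,V_1,\dots,V_p$. In addition, $\mathbf 1^TV_i=0$ for $i\ge0$, $\|V_0\|^2=\frac12$, and $\|\mathbf 1+V_0\|^2=n+\frac12$. This gives (6), (7) and injectivity.

The remaining claims follow from

$$\begin{aligned}y&=v+u=\mathbf 1+\omega(\mathbf 1+2V_0)+\delta\sigma\mathbf e_n+\textstyle\sum_i\xi_i(V_i+U_i),\\ w&=v-u=(1-\omega)\mathbf 1+\delta\sigma\mathbf e_n+\textstyle\sum_i\xi_i(V_i-U_i),\end{aligned}$$

because $\mathbf 1+2V_0\ge0$ and the entries of $V_i\pm U_i$ are at most 2 in absolute value. □

### 5.2 The data

Let $\xi=(s,a,\zeta)\in\mathbb R\times\mathbb R^{12}\times\mathbb R^{n_\zeta}$. Thus $p=13+n_\zeta$, and $n=8p+3$ depends only on $\mathcal M$. The scalar $s$ serves as a timer: its slow decay prevents a round from ending too early.

We choose the remaining constants in the following order. All of them are rational, and none depends on $\ell$.

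1. Choose $\nu\in(\beta/(\beta+1),1)$ with $\nu^{2P+4}(\pi+1)/2>1$. Set
$$\Lambda\triangleq{\rm diag}(\nu,\Gamma,\Gamma,\Gamma,\Gamma,I),\qquad D(\rho,s)\triangleq\rho(1-\nu)(1-\nu^2)s^2 .$$

2. With $\kappa$ as in Lemma 8, set
$$\delta\triangleq\frac{\pi-1}{4\pi(1+\beta)},\qquad\Delta\triangleq\frac{(\pi-1)\delta}{2\pi},\qquad r\triangleq\min\Big\{\frac{\Delta}{12p},\frac1{8\kappa}\Big\}<\frac18 .$$

3. Choose an integer $J\ge0$ with $\pi^J\Delta\ge4\kappa$ and $D(\rho_{J+1},r)\ge\pi\varepsilon_{\rm tol}$.

4. Choose $\eta\in(0,r/3]$ with $16\pi\eta^2\rho_J\le\frac{\pi-1}{2\pi}\varepsilon_{\rm tol}$.

Let $b\in\mathbb R^p$ equal $\eta(I-\Gamma)\mathbf 1$ on each block $a_i$, and zero elsewhere. Then $\|b\|_\infty\le r$.

Let $X_t$ be the configuration of $\mathcal M$ after $t$ instructions on input $\ell$. The input enters through the vector

$$\xi^\ell\triangleq\Big(r,\ \eta\mathbf 1,\ \frac{\delta_2\eta}{\pi(\ell+1)}(X_0,0,0)\Big).$$

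Since $\|X_0\|\le\ell+1$, the last block has norm at most $\delta_2\eta/\pi$. Hence $\|\xi^\ell\|_\infty\le r$, and $\xi^\ell\in\mathbb R\times\mathcal C$ by Proposition 7.

Let $Z$ be the polytope of all $(\xi,\omega,\sigma)$ that satisfy

$$\begin{gathered}\xi\in\mathbb R\times\mathcal C,\qquad\|\xi\|_\infty\le r,\qquad\omega\ge0,\qquad\sigma\ge0,\qquad\omega+\sigma\le1,\\ \omega\ge\zeta_S,\qquad4\|\xi\|_\infty\le1-\omega,\qquad\|\xi-\xi^\ell\|_\infty\le1-\sigma .\end{gathered}\tag{9}$$

The problem ${\rm LPCC}(\ell)$ has $M=I$, $N=0$ and $q=0$, so that $x=w$. Its constraints $Ax+By\ge f$ state that $(y,x)$ lies in the image of $Z$ under the map of Lemma 8. Up to an additive constant, its objective is

$$-\rho_J\big[\,2b^T\xi+(1+\pi)\delta\sigma\,\big].\tag{10}$$

The map of Lemma 8 has a rational affine left inverse, so this is a problem of the form (1). The input $\ell$ occurs only in the right-hand sides of the last group of inequalities in (9).

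By (8) and (9), every point of $Z$ has $y\ge\frac34\mathbf 1$ and $w\ge\frac12(1-\omega)\mathbf 1$. The nonnegativity constraints are therefore redundant, and we identify $\Omega$ with $Z$. The polytope $Z$ contains the three points

$$(0,0,0),\qquad z^\ell\triangleq(\xi^\ell,0,1),\qquad z^*\triangleq(0,1,0),$$

and $z^*$ is its only point with $\omega=1$. We record two consequences of (8):

$$y>0\text{ and }w>0\ \text{ on }\Omega\setminus\{z^*\},\qquad\qquad V_\perp\ge\tfrac34\ \text{ whenever }\omega=0.\tag{11}$$

*Proof of Theorem 3(a).* At $z^*$ we have $y>0=w$. By (11), this is the only feasible point of the LPCC.

Put $\tau\triangleq\rho_J/\rho$. By (6) and (10), up to a constant that depends only on $\rho$,

$$\theta_\rho/\rho=n(1-\omega^2)+\xi^T(I-\Lambda)\xi-2\tau b^T\xi+\big(2-\tau(1+\pi)\big)\delta\sigma+\delta^2\sigma^2 .\tag{12}$$

Let $\rho\ge\rho^*\triangleq\rho_{J+1}$, so that $\tau\le1/\pi$. The terms in $\sigma$ are then nonnegative, and $|2\tau b^T\xi|\le pr(1-\omega)/2$. Thus the right-hand side of (12) is at least $(n-pr/2)(1-\omega)$. It vanishes at $z^*$ and is positive elsewhere on $Z$. □

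## 6 The DCA Applied to LPCC(ℓ)

We keep the notation $\tau=\rho_J/\rho$, so that $\tau=\pi^{J-j}$ in round $j$. By (7) and (12), the step (2) from $(\xi',\omega',\sigma')\in Z$ minimizes the following function over $Z$:

$$\begin{aligned}\Psi(\xi,\omega,\sigma)\triangleq{}&\|\xi-\Lambda\xi'-\tau b\|^2+\big[\kappa(\omega-\omega')^2-n\omega^2\big]\\&+\big[(2-\tau(1+\pi))\delta\sigma+\delta^2\sigma^2+\beta\delta^2(\sigma-\sigma')^2\big].\end{aligned}\tag{13}$$

This function is strictly convex, so the step is unique.

On $[0,1]$, the derivative of the two quadratic terms in $\sigma$ is at most $2(1+\beta)\delta^2=\Delta$ in absolute value. Therefore

$$\partial_\sigma\Psi\le-\tau\Delta\quad\text{if }\tau\ge1,\qquad\qquad\partial_\sigma\Psi\ge\Delta\quad\text{if }\tau\le1/\pi .\tag{14}$$

### 6.1 Loading the input

While $\rho$ is small, the linear objective dominates and erases the starting point.

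**Proposition 9.** From any starting point in $\Omega$, every step of the rounds $0,\dots,J$ returns $z^\ell$.

*Proof.* In these rounds $\tau\ge1$. At $z^\ell$ we have

$$\|\nabla_\xi\Psi\|_1\le6pr\tau\le\tau\Delta/2,\qquad\partial_\omega\Psi=-2\kappa\omega'.$$

Every point $z=(\xi,\omega,\sigma)$ of $Z$ satisfies $\|\xi-\xi^\ell\|_\infty\le1-\sigma$ and $0\le\omega\le1-\sigma$. With (14), this gives

$$\nabla\Psi(z^\ell)^T(z-z^\ell)\ge(1-\sigma)\big(\tau\Delta/2-2\kappa\omega'\big).$$

In the first step $\tau=\pi^J$ and $\omega'\le1$, so the right-hand side is nonnegative by the choice of $J$. That step therefore returns $z^\ell$. In each later step of these rounds $\omega'=0$, and the same conclusion holds. □

### 6.2 The steps after round J

**Proposition 10.** Let $\tau\le1/\pi$, and let $(\xi,\omega,\sigma)$ be the result of a step from $(\xi',\omega',\sigma')\in Z$. Then $\sigma=0$, and the following statements hold.

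(a) Suppose that $\omega'=0$, and that the point
$$\xi^+=(s^+,a^+,\zeta^+)\triangleq\Pi_{\mathbb R\times\mathcal C}(\Lambda\xi'+\tau b)\tag{15}$$
satisfies $\|\xi^+\|_\infty\le r$. If $\zeta^+_S=0$, then $(\xi,\omega)=(\xi^+,0)$. If $\zeta^+_S>0$, then $\omega>0$.

(b) Suppose that $\omega'>0$. Then any infinite sequence of steps from this point, each with $\tau\le1/\pi$, reaches $z^*$ after finitely many steps and stays there.

*Proof.* Lowering $\sigma$ toward zero preserves (9), so (14) gives $\sigma=0$.

(a) Suppose that $\zeta^+_S=0$. Then $(\xi^+,0,0)$ lies in $Z$. It minimizes the three summands of (13) separately, over $\mathbb R\times\mathcal C$, $\mathbb R$ and $[0,1]$, so it is the result of the step.

Now let $\zeta^+_S>0$, and suppose that $\omega=0$. Then $\zeta_S\le0$, so $\xi\ne\xi^+$. The point $(\xi^+,\zeta^+_S,0)$ lies in $Z$ because $5r\le1$. Consider the direction from $(\xi,0,0)$ to this point. The first summand of (13) is convex and strictly smaller at $\xi^+$ than at $\xi$, so its directional derivative is negative. The directional derivatives of the other two summands are zero. This contradicts optimality.

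(b) If $\omega<1-4r$, then $\omega$ can be increased without leaving $Z$. Hence $\partial_\omega\Psi\ge0$ at the new iterate, which means that $\omega\ge\kappa\omega'/(\kappa-n)$. The factor $\kappa/(\kappa-n)$ exceeds 1, so an iterate with $\omega\ge1-4r$ is reached after finitely many steps.

It remains to consider a step with $\omega'\ge1-4r$. At $z^*$ we then have

$$\partial_\omega\Psi\le-2n+8\kappa r\le-n,\qquad\|\nabla_\xi\Psi\|_1\le4pr.$$

For every $\tilde z=(\tilde\xi,\tilde\omega,\tilde\sigma)\in Z$, the bound $4\|\tilde\xi\|_\infty\le1-\tilde\omega$ and (14) give

$$\nabla\Psi(z^*)^T(\tilde z-z^*)\ge(n-pr)(1-\tilde\omega)+\Delta\tilde\sigma\ge0 .$$

So the step returns $z^*$. □

### 6.3 One instruction per round

For $t\ge1$, round $J+t$ has $\tau=\pi^{-t}$. We call this round *prepared* if it starts at a point with $\omega=0$ and $0\le s\le r$ at which

- (P1) $\|a_i/(\eta\tau)-\pi\mathbf 1\|\le\delta_1$ for $i=1,\dots,4$;
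- (P2) $\zeta$ is a positive multiple of $(X_{t-1},0,0)$, and $\|\zeta\|\le\delta_2\eta\tau$;
- (P3) $D(\rho_{J+t},s)\ge\nu^4\,\frac{\pi+1}2\,\varepsilon_{\rm tol}$.

**Proposition 11.** Suppose that round $J+t$ is prepared and that $X_{t-1}$ is not a halting configuration.

(a) If $X_t$ is a halting configuration, then the round has a third step, and $\omega>0$ after that step.

(b) Otherwise $\omega=0$ throughout the round, and round $J+t+1$ is prepared.

*Proof.* We first describe the iterates, then the decrease of the objective, and finally the end of the round.

*The iterates.* Apply the map (15) repeatedly, beginning at the starting point of the round. Each application multiplies $s$ by $\nu$. Because $\mathcal C$ is a cone, the scaled vector $(a,\zeta)/(\eta\tau)$ follows the recursion (5). By (P1) and (P2), Proposition 7 applies. So the first four steps project $\zeta$ onto $K_1,\dots,K_4$ in turn, and later steps leave it unchanged. Lemma 6(b) gives

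$$\|a_i-\eta\tau\mathbf 1\|\le2\pi\eta\tau\tag{16}$$

throughout. In particular, $\|a\|_\infty\le3\pi\eta\tau\le r$. We also have $\|\zeta\|\le\eta\le r$ and $|s|\le r$.

By Proposition 10(a), this sequence coincides with the DCA iterates, with $\omega=0$, for as long as $\zeta_S=0$. By Lemma 5(b), $\zeta_S$ remains zero in case (b). In case (a) it first becomes positive at step 3, and the DCA iterate of that step then has $\omega>0$.

*The decrease.* Consider a step with $\omega'=\omega=0$. By (12), it lowers $\theta_\rho$ by

$$D(\rho,s')+\rho\,[F(a')-F(a)]+E,\qquad F(a)\triangleq\sum_{i=1}^4(a_i-\eta\tau\mathbf 1)^T(I-\Gamma)(a_i-\eta\tau\mathbf 1).$$

Here $E\ge0$ is the contribution of $\sigma$. It is zero after the first step of the round.

The new pair $(a,\zeta)$ minimizes, over $\mathcal C$, the sum of $F$ and a nonnegative proximal term that vanishes at $(a',\zeta')\in\mathcal C$. Hence $F(a)\le F(a')$. Using (16), $\rho\tau=\rho_J$, $\tau\le1/\pi$ and the choice of $\eta$, we get

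$$0\le\rho\,[F(a')-F(a)]\le16\pi^2\eta^2\tau^2\rho\le\frac{\pi-1}{2\pi}\,\varepsilon_{\rm tol}.\tag{17}$$

Each step multiplies $D(\rho,s')$ by $\nu^2$. By (P3) and the choice of $\nu$, we have $D(\rho,s')>\varepsilon_{\rm tol}$ in each of the first $P$ steps. In case (a), the round therefore does not end after step 1 or step 2, which proves (a). In case (b), the round has more than $P$ steps.

*The end of the round in case (b).* By (11), the method does not terminate. In the next round $\tau$ is divided by $\pi$. Condition (P1) for that round follows from Lemma 6(b), since more than $P$ steps were taken. Condition (P2) follows from Lemma 5(a).

To verify (P3), let $s'$ be the value of the timer before the next-to-last step of the current round. That step is not the first step, and it lowers $\theta_\rho$ by more than $\varepsilon_{\rm tol}$. So (17) gives $D(\rho,s')>\frac{\pi+1}{2\pi}\varepsilon_{\rm tol}$. The round ends with $s=\nu^2s'$, and therefore

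$$D(\pi\rho,s)=\pi\nu^4D(\rho,s')>\nu^4\,\frac{\pi+1}2\,\varepsilon_{\rm tol}.\qquad\square$$

*Proof of Theorem 3(b) and (c).* By Proposition 9 and (11), the method does not terminate in rounds $0,\dots,J$, and round $J+1$ starts at $z^\ell$. This round is prepared, by the definition of $\xi^\ell$ and the choice of $J$.

Suppose that $\mathcal M$ does not halt. Proposition 11(b) shows by induction that all later rounds are prepared and that $\omega=0$ after every step. With (11), this proves (c).

Suppose that $\mathcal M$ halts after $T$ instructions. The same induction shows that round $J+T$ is reached and is prepared. By Proposition 11(a), $\omega$ becomes positive in that round. By Proposition 10(b), unless the method terminates first, the iterates reach $z^*$ and stay there. The current round then ends with $V_\perp=0$. In either case the method terminates, with $\rho\ge\rho_{J+T}$. This proves (b).

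Finally, consider the accelerated DCA. By (11), it fixes no variable until a step returns $z^*$, so up to that step it produces the same iterates. If the round continues, the next subproblem imposes $w=0$, and its only feasible point is $z^*$. The round then ends and the method terminates. □

### 6.4 More accurate inner solves

The result does not depend on stopping the rounds early.

**Proposition 12.** Theorem 3(b) and (c) remain true if the stopping test within a round is replaced by any rule under which each round either takes a finite number of steps, at least $P$, or runs to its limit and passes that limit on.

*Proof.* Propositions 9 and 10 do not involve the stopping test. In Proposition 11, the test and condition (P3) serve only to make the round long enough, which is now assumed. If a round in case (b) of that proposition is run to its limit, then the limit has $s=0$, $a=\eta\tau\mathbf 1$, and $\zeta$ equal to its value after step 4. So (P1) and (P2) hold for the next round. The rest of the proof is unchanged. □

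## 7 Conclusions and Further Research

The two penalties studied in [12] behave very differently when the penalty parameter is raised. Under the assumptions of Proposition 2, the piecewise linear method either succeeds below an explicit cap or never succeeds. For the bilinear method, no computable rule separates the runs that will succeed from those that will not. This is so even though each of our instances is solved by the single linear program obtained by setting $w=0$, and even though one value $\rho^*$ makes the penalty exact for all of them. The cap in [12] therefore cannot be removed without losing guaranteed termination, and no computable choice of it preserves all successful runs.

The construction assumes exact arithmetic and warm starts. The instances depend on the parameters of the method, and we have made no attempt to keep $n$ small. The nonterminating runs converge to $y=w=\mathbf 1$, where increasing $\omega$ is a feasible direction of negative curvature for the penalty. The theorem thus says nothing about variants that perturb the iterates or use second-order information. It would be interesting to know whether such a safeguard restores a computable cap in general, and to find the smallest $n$ for which termination is undecidable.
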